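# Peak Input of Fixed-Time Cooperative Tracking Under Memoryless Monotone Protocols: A Logarithmic Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far a time-based generator can lower the peak input of fixed-time tracking. The protocols considered act on scalar integrators, have no memory, and depend monotonically on relative states. They may be nonlinear, discontinuous, time-varying and agent-dependent, and they include the velocity-error dynamics of all three observers of Chen, Zhao, Wen, Shi and Yu. A protocol has peak factor $U$ if it removes initial errors of size $R$ by time $T$ with inputs at most $UR/T$, for all $R$ in a range whose endpoints have ratio $\kappa\le\infty$. Firstly, on every connected undirected graph and every directed tree of depth $D$, the least peak factor for consensus tracking is shown to be $\Theta(1+\log\min\{D,\kappa\})$. Secondly, on these graphs it tends to exactly $1+\ln\kappa$ as $D\to\infty$ with $\kappa$ fixed. Thirdly, one generator with depth-dependent weights gives an observer for disturbed double integrators that is exact from time $T$ on, for every leader-rooted digraph. Its gain is unbounded near $T$, but its corrections grow only logarithmically with $D$. Furthermore, undisturbed average consensus on an undirected graph of diameter $D\le\kappa$ has least peak factor $\Theta(1+\log D)$. Finally, for tracking, continuous time-invariant monotone protocols need a peak factor of at least $\min\{D,\kappa\}$, whereas time-varying linear gains of both signs achieve any factor above 4.

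*Index Terms:* Fixed-time, time-based generator, peak input, lower bound, distributed observer, consensus tracking, average consensus.

## I. Introduction

Agreement through local interactions is a basic step in formation control, distributed estimation and tracking [2]. Many applications require it by a deadline and with moderate inputs.

Signum estimators recover the state of a leader in a finite time that grows with the initial error [3]. Fixed-time stability [4] removes this dependence, and the conventional fixed-time consensus laws obtain it from two power terms [5]. Their superlinear term produces large inputs from large initial errors.

An alternative is to multiply a linear protocol by a gain built from a time-based generator [6], [7], or by a related prescribed-time gain [8], [9]. Smaller inputs are a main argument for this choice [7]. Chen, Zhao, Wen, Shi and Yu [1] combined generators with signum terms to build observers for double-integrator agents. They treated consensus tracking on undirected and directed graphs, and average tracking on undirected graphs. In their directed observer the generator multiplies the signum term as well as the linear term. This raises the question studied here: how small can the peak be made if the generator, the nonlinearities and the edge weights are all chosen freely?

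Known limitations concern other quantities. Exact prescribed-time convergence under feedback of linear growth requires a gain with divergent integral [10], and singular gains are sensitive to measurement noise [11]. For networks, there are variance bounds for linear time-invariant feedback on lattices [12], and bounds on the number of steps of linear finite-time consensus [13]. Colunga et al. [14] obtain small inputs with generators, but their agents store initial errors and exchange inputs. To my knowledge, no lower bound on the peak input was known for the whole class of nonlinear time-varying monotone protocols. Since the gains in this class are unlimited, there is no finite propagation speed from which such a bound would follow.

Five contributions are made. Firstly, a logarithmic lower bound is proved for every memoryless monotone protocol. Secondly, an exponentially growing gain on a smoothed signum is shown to approach the peak factor $1+\ln\kappa$. Thirdly, a generator with suitable weights is shown to have a peak factor logarithmic in the depth, for all initial states. For tracking on an undirected graph or a directed tree of depth $D$, the least peak factor $U^*$ therefore satisfies

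$$\tfrac12+\tfrac14\big\lfloor\min\{\log_2\kappa,\ \log_{11}D\}\big\rfloor\ \le\ U^*\ \le\ \min\{1+\ln\kappa,\ 8\ln(1+4D^2)\},\tag{1}$$

and $U^*\to1+\ln\kappa$ as $D\to\infty$. Moreover, the logarithmic order is attained for undisturbed average consensus. Finally, it is shown that the answer changes if either the clock or monotonicity is removed.

Several tools are borrowed. The lower bound uses the comparison principle for monotone systems [15] and the patching of barriers familiar from viscosity solutions [16]. Its new step is Lemma 3, which transfers an estimate from small to large amplitudes without loss. The logarithmic designs imitate pointer jumping [17], and unequal gains are known to help vehicle strings [18]. The value $1+\ln\kappa$ also occurs as a competitive ratio in online optimization [19]. The non-monotone design signals through the plant, as in time-varying decentralized control [20].

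Section II sets up the problem. Section III contains the bounds and the designs. Section IV gives examples, and Section V concludes.

## II. Mathematical Preliminaries

### A. Notations

The maximum norm and its induced matrix norm are both written $\|\cdot\|$. The all-ones vector is $\mathbf 1$, and $e_i$ is the $i$th unit vector. The signum is set-valued at zero: $\operatorname{sgn}(0)=[-1,1]$. Constants hidden in $\Theta(\cdot)$ are absolute.

### B. Graph Theory

The graph $\mathcal G$ has node set $\mathcal V$, and agent $i$ receives information from its neighbors $\mathcal N_i$. Two settings are considered.

**Assumption 1 (tracking).** $\mathcal V=\{0,1,\dots,n\}$ with $n\ge1$. The leader $0$ has no neighbors and is the root of a directed spanning tree.

Here $\ell_i$ is the directed distance from the leader to $i$, and $D=\max_i\ell_i$ is the *depth*. Each follower fixes a parent $p(i)\in\mathcal N_i$ with $\ell_{p(i)}=\ell_i-1$. The *level* $\lambda_i$ is the distance from the leader when directions are ignored, and $\underline D=\max_i\lambda_i$. One has $\underline D=D$ if the follower subgraph is undirected or if $\mathcal G$ is a directed tree.

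**Assumption 2 (averaging).** $\mathcal V=\{1,\dots,n\}$ with $n\ge2$, there is no leader, and $\mathcal G$ is undirected and connected.

Here $D=\underline D$ is the diameter, and $\lambda_i$ is the distance from a fixed endpoint of a diametral path. In both settings,

$$|\lambda_j-\lambda_i|\le1\qquad\text{for } j\in\mathcal N_i.\tag{2}$$

### C. Time-Based Generator

A generator is a nondecreasing function $\xi$ with $\xi(0)=0$ and $\xi(T)=1$. In [1], [7] it enters through the gain

$$h=\frac{k\dot\xi}{1-\xi+\delta}.$$

Multiplying a vector field by $h$ replaces $t$ by the time $\sigma(t)=\int_0^th$. Conversely, a function $\sigma$ that increases from $0$ to $\infty$ on $[0,T)$ corresponds to $\xi=1-e^{-\sigma/k}$ and $\delta=0$. The designs below specify $\sigma$ directly, without endpoint conditions on $\dot\xi$.

### D. Problem Description

The agents of [1] obey $\dot x_i=v_i$, $\dot v_i=u_i+d_i$, with $d_0=0$.

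For consensus tracking, the velocity observer is $\dot\beta_i=u_i+\varphi_i$, where $\varphi_i$ is a correction. Its error $z_i=\beta_i-(v_i-v_0)$ obeys $\dot z_i=\varphi_i+u_0-d_i$, and $z_0\equiv0$. For average tracking, $z_i=\beta_i$ obeys $\dot z_i=\varphi_i+a_i^r$, where $a_i^r$ is a reference acceleration. In both cases agent $i$ knows $z_j-z_i$ for $j\in\mathcal N_i$.

Zero exogenous signals are admissible, so a lower bound need only treat

$$\dot z=\varphi\in F(t,z),\qquad 0\le t<T.\tag{3}$$

For single-integrator agents, as in [7], $\varphi$ is the physical input.

A *protocol* is a set-valued map $F$ such that $0\in F(t,0)$ and (3) has a locally absolutely continuous solution on $[0,T)$ from every initial state. Under Assumption 1, all states have $z_0=0$.

**Definition 1 (Monotone protocol).** A protocol is monotone if the following holds for all $t$, all states $z,y$, and all $\varphi\in F(t,z)$, $\varphi'\in F(t,y)$. Let $S$ be a nonempty set of non-leader agents on which $z-y$ equals a constant $m$. Suppose that $z_j-y_j<m$ for every $j\notin S$ that is a neighbor of an agent of $S$. Then $\varphi_i\le\varphi_i'$ for some $i\in S$.

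This form of the condition allows for sliding modes. Lemma 1 verifies it for the usual protocols.

**Definition 2 (Peak factor).** Let $0<R_0\le R_1\le\infty$ with $R_0$ finite, and let $\kappa=R_1/R_0$. The target is $z^*=0$ for tracking and $z^*=\frac1n\mathbf 1\mathbf 1^Tz(0)$ for averaging. A protocol has peak factor $U$ with accuracy $\varepsilon\in[0,1)$ if, for every finite $R\in[R_0,R_1]$, every solution with $\|z(0)\|\le R$ satisfies

$$\|\dot z(t)\|\le \frac{UR}{T}\ \text{ a.e.},\qquad \limsup_{t\to T}\|z(t)-z^*\|\le\varepsilon R.\tag{4}$$

Unless an accuracy is stated, $\varepsilon=0$. The infimum of the peak factors of monotone protocols is $U^*(\mathcal G,\kappa)$.

By scaling, $U^*$ depends only on $\mathcal G$ and $\kappa$. The case $\kappa=1$ means that a bound on the initial error is known. The case $\kappa=\infty$ is convergence from all initial states. A centralized tracking controller attains $U=1$ with the constant input $-z(0)/T$.

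## III. Main Results

### A. Lower Bound for Monotone Protocols

**Lemma 1.** Let

$$\varphi_i=f_i\big(t,(z_j-z_i)_{j\in\mathcal N_i}\big)+g_i,\tag{5}$$

where $f_i(t,0)=0$ and $f_i$ is nondecreasing in each relative state. This protocol is monotone in each of the following cases.

(a) Assumption 1 holds and $g_i\in c_i(t)\operatorname{sgn}\big(\sum_{j\in\mathcal N_i}(z_j-z_i)\big)$, with $c_i\ge0$.

(b) Assumption 2 holds and $g_i=\sum_{j\in\mathcal N_i}c_{ij}(t)s_{ij}$, with $c_{ij}=c_{ji}\ge0$ and $s_{ij}=-s_{ji}\in\operatorname{sgn}(z_j-z_i)$.

*Proof.* Take $z,y,S$ as in Definition 1. For $i\in S$ and $j\in\mathcal N_i$ one has $z_j-z_i\le y_j-y_i$, strictly if $j\notin S$. So the terms $f_i$ are correctly ordered for all $i\in S$. Note also that if $a<b$, no element of $\operatorname{sgn}(a)$ exceeds an element of $\operatorname{sgn}(b)$.

In case (a), some $i\in S$ has a neighbor outside $S$, because the leader is a root. The arguments of its signum are strictly ordered, so $\varphi_i\le\varphi'_i$.

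In case (b), sum over $i\in S$. The signum terms of edges inside $S$ cancel, and those of edges leaving $S$ are ordered. Hence $\sum_{i\in S}(\varphi_i-\varphi_i')\le0$. ∎

Lemma 1 covers the velocity corrections of the three observers of [1], for every generator and all nonnegative gains. It also covers two-power laws, saturated laws, and linear laws with nonnegative time-varying weights. Monotonicity is preserved when the sets $F(t,z)$ are made smaller, so the Filippov interpretation of these laws is covered too.

**Lemma 2.** Let $z$ and finitely many $y^a$ be solutions of a monotone protocol. For sets $\mathcal W_a\subset\mathcal V$, not all empty, and constants $c_a$, put

$$\mu(t)=\max_a\ \max_{j\in\mathcal W_a}\ \big[z_j(t)-y^a_j(t)-c_a\big].$$

Let $t_1<T$ and $\mu(0)\le0$. Suppose that whenever $t\le t_1$ and $\mu(t)>0$, every maximizing pair $(a,j)$ is such that $j$ is not the leader and $\mathcal N_j\subset\mathcal W_a$. Then $\mu\le0$ on $[0,t_1]$.

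*Proof.* The function $\mu$ is absolutely continuous on $[0,t_1]$. Consider an interior time at which $\mu>0$, all the functions are differentiable, and all the inclusions (3) hold. Fix a maximizing $a$, and let $S$ be the set of maximizing $j\in\mathcal W_a$.

For $j\in S$, the nonnegative function $\mu-(z_j-y_j^a-c_a)$ vanishes at this time. Therefore $\dot\mu=\dot z_j-\dot y^a_j$ for every $j\in S$. Neighbors of $S$ outside $S$ lie in $\mathcal W_a$ and are not maximizers, so Definition 1 gives $\dot\mu\le0$. Thus $\max\{\mu,0\}$ is nonincreasing. ∎

The reflected protocol $-F(t,-z)$ is also monotone. Applying Lemma 2 to both protocols, with $y\equiv0$ and $\mathcal W=\mathcal V$, gives

$$\min\{0,\min_jz_j(0)\}\le z_i(t)\le\max\{0,\max_jz_j(0)\}.\tag{6}$$

The lower bound follows the erosion of wide plateaus. For an integer $r\ge0$, let $\mathsf P(t,R,r,m)$ denote the following statement.

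> For every solution with $\|z(0)\|\le R$, every agent $i$ and each $\varsigma\in\{-1,1\}$: if $z_j(0)=\varsigma R$ for all $j$ with $|\lambda_j-\lambda_i|\le r$, then $\varsigma z_i\ge R-m$ on $[0,t]$.

The next lemma says that as long as plateaus of one height survive, sufficiently wide plateaus of any greater height obey the same erosion bound $m$.

**Lemma 3.** Suppose that a monotone protocol satisfies $\mathsf P(t,R,r,m)$, where $t<T$ and $0\le m<R$. Let $R'\ge R$, and let $N\ge R'/(R-m)$ be an integer. Then $\mathsf P(t,R',r',m)$ holds with

$$2r'+1=(2N+3)(2r+1).$$

*Proof.* Put $q=2r+1$, so that $r'=(N+1)q+r$. By reflection it suffices to treat $\varsigma=-1$. Let $\|z(0)\|\le R'$, and let $z_j(0)=-R'$ on the band $|\lambda_j-\lambda_i|\le r'$. This band contains no leader, since $z_0=0$.

We bound $z$ from above by a staircase of solutions of amplitude $R$. For integers $a$, put $k_a=\lambda_i+aq$. For $|a|\le N$, let $y^a$ be a solution that starts at $-R$ on the agents with $|\lambda_j-k_a|\le r$, and at $R$ on all other non-leader agents. Set

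$$\mathcal W_a=\{j:|\lambda_j-k_a|\le q\},\qquad c_a=R-R'+|a|\gamma,\qquad \gamma=\frac{2R'-R}{N}.$$

Then $0<\gamma<2(R-m)$. Every agent within $r$ levels of $\mathcal W_a$ lies in the band, and so is not the leader. The hypothesis $\mathsf P(t,R,r,m)$ therefore gives, on $[0,t]$,

$$y_j^a\le-R+m\ \ \text{if }\lambda_j=k_a,\qquad y_j^a\ge R-m\ \ \text{if }\lambda_j=k_{a\pm1}.\tag{7}$$

Define $\mu$ as in Lemma 2. On $\mathcal W_a$ one has $y^a_j(0)+c_a\ge-R'=z_j(0)$, so $\mu(0)\le0$.

Consider a pair $(a,j)$ with $\lambda_j=k_b$ and $b=a\pm1$. If $|b|\le N$, then $j\in\mathcal W_b$, and (7) gives

$$y_j^b+c_b\le-R+m+c_a+\gamma<R-m+c_a\le y_j^a+c_a.$$

So $(a,j)$ is not a maximizer. If $|b|=N+1$, then $c_a=R'$, and (6), (7) give $y_j^a+c_a>R'\ge z_j$. So $(a,j)$ cannot attain a positive maximum.

Consequently, a pair attaining a positive maximum has $|\lambda_j-k_a|<q$, and then $\mathcal N_j\subset\mathcal W_a$ by (2). Lemma 2 applies, and on $[0,t]$

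$$z_i\le y_i^0+c_0\le(-R+m)+(R-R')=-R'+m.\qquad∎$$

**Theorem 1.** Under Assumption 1 or 2, let a monotone protocol have peak factor $U$ with accuracy $\varepsilon$. Let $0<\theta<1-\varepsilon$, $\rho>1$ and $M=2\lceil\rho/(1-\theta)\rceil+3$. For every integer $K\ge0$ with $\rho^K\le\kappa$ and $M^K\le\underline D$,

$$U>\theta\,[1+K(1-1/\rho)].\tag{8}$$

In particular:

(i) If $\varepsilon<\frac12$, then $U>\frac12+\frac14\lfloor\min\{\log_2\kappa,\log_{11}\underline D\}\rfloor$.

(ii) For each $\eta\in(0,1)$ there is a constant $C_\eta$ such that, if $\varepsilon=0$ and $\underline D\ge(e\kappa)^{C_\eta}$, then $U\ge(1-\eta)(1+\ln\kappa)$.

*Proof.* Let $U'$ be the right side of (8), and suppose that $U\le U'$. For $0\le k\le K$ define

$$A_k=\rho^kR_0,\qquad 2r_k+1=M^k,\qquad t_k=\frac{T\theta\,[1+k(1-1/\rho)]}{U'}.$$

Then $A_k\in[R_0,R_1]$ and $t_K=T$. We claim that $\mathsf P(t,A_k,r_k,\theta A_k)$ holds whenever $t\le t_k$ and $t<T$.

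For $k=0$, the input bound (4) limits each displacement on $[0,t_0]$ to $\theta A_0$. Assume the claim for some $k<K$. Lemma 3 with $N=\lceil\rho/(1-\theta)\rceil$ gives $\mathsf P(t_k,A_{k+1},r_{k+1},\theta A_k)$. Between $t_k$ and $t_{k+1}$, a solution with $\|z(0)\|\le A_{k+1}$ moves by at most

$$U'A_{k+1}(t_{k+1}-t_k)/T=\theta A_{k+1}-\theta A_k.$$

This proves the claim for $k+1$.

Now put $R=A_K$ and $r=r_K$, so that $\underline D-r\ge r+1$. For tracking, start every follower at $R$. An agent of level $\underline D$ stays at or above $(1-\theta)R>\varepsilon R$ on $[0,T)$, which contradicts (4). For averaging, start the levels at most $r$ at $-R$ and the others at $R$. Agents of levels $0$ and $\underline D$ stay at least $2(1-\theta)R$ apart, which again contradicts (4). This proves (8).

For (i), take $\theta=\frac12$ and $\rho=2$, so that $M=11$.

For (ii), take $\theta=\sqrt{1-\eta}$. If $\kappa=1$, use $K=0$. Otherwise take $K=\lceil\ln\kappa/\ln(1/\theta)\rceil$ and $\rho=\kappa^{1/K}\le1/\theta$. Then $M$ is bounded in terms of $\eta$, so $M^K\le(e\kappa)^{C_\eta}$ for a suitable $C_\eta$. Also $K(1-1/\rho)\ge K(\ln\rho)/\rho\ge\theta\ln\kappa$. Hence $U>\theta^2(1+\ln\kappa)$. ∎

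**Remark 1.** Part (i) applies to practical convergence of the kind used in [1], [7], since the error only has to be reduced below one half of its initial size. If solutions are not unique, the proof needs (4) for just one chosen solution from each initial state.

**Remark 2.** Suppose that double integrators slide on a surface of the form (3), with $F$ monotone and $z$ now the position error. Suppose that from every admissible initial position they converge by time $T$ with $\|\ddot z\|\le AR/T^2$, where $A\ge4$. By (6) and Taylor's formula on an interval of length $\Delta=2T/\sqrt A$,

$$\|\dot z\|\le \frac{2R}{\Delta}+\frac{AR\Delta}{2T^2}=\frac{2\sqrt A\,R}{T}.$$

Theorem 1 then forces $A$ to be at least of order $\log^2\min\{\underline D,\kappa\}$.

### B. Consensus Tracking for a Bounded Range of Initial States

In the proof of Theorem 1, the permitted erosion grows first linearly and then exponentially. A gain with this profile attains the bound. Let $\kappa<\infty$ and $\eta>0$, and put

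$$U_0=1+\ln\big((1+\eta)\kappa\big),\qquad \omega=\frac{\eta R_0}{D(D+1)},\qquad \phi(s)=\operatorname{sgn}(s)\min\{1,\sqrt{|s|/\omega}\}.$$

The protocol is

$$\dot z_i=\dot\sigma(t)\,\phi(z_{p(i)}-z_i),\qquad \dot\sigma=\frac{U_0}{T}\max\{R_0,\sigma\},\quad\sigma(0)=0.\tag{9}$$

It is continuous, bounded and monotone.

**Theorem 2.** Under Assumption 1, protocol (9) has peak factor $(1+\eta)U_0$. Hence $U^*(\mathcal G,\kappa)\le1+\ln\kappa$.

*Proof.* In the time $\sigma$, the system is $z_i'=\phi(z_{p(i)}-z_i)$. Let $\|z(0)\|\le R$ with $R\in[R_0,R_1]$. We show by induction on $\ell_i$ that

$$|z_i|\le R-\sigma+\omega\ell_i\qquad\text{for }0\le\sigma\le R.$$

This holds for the leader. Suppose it holds for $p(i)$. Whenever $z_i$ exceeds the bound, $z_{p(i)}-z_i<-\omega$ and so $z_i'=-1$. The excess therefore never becomes positive. The same argument applies to $-z_i$.

Thus $\|z\|\le\omega D$ at $\sigma=R$, and $\|z\|$ does not increase afterwards. Once the parent of an agent rests at zero, the agent needs time at most $\omega(D-1)$ to reach $[-\omega,\omega]$, and at most $2\omega$ more to reach zero. It then stays there. So $z=0$ for $\sigma\ge R+\omega D(D+1)$, and in particular for $\sigma\ge(1+\eta)R$.

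Since $\sigma(T)=R_0e^{U_0-1}=(1+\eta)R_1$, convergence occurs by time $T$. Before it occurs, $\|\dot z\|\le\dot\sigma\le(1+\eta)U_0R/T$. Afterwards the input is zero. ∎

### C. Fixed-Time Consensus Tracking Observer Under Directed Communication

This subsection treats all initial states at once. Let $\nu(k)$ be the exponent of the largest power of two dividing $k$. Define the matrix $H$ on the followers by

$$(Hz)_i=w_i\,(z_i-z_{p(i)}),\qquad w_i=4^{-\nu(\ell_i)}.\tag{10}$$

Along a branch, the weights are $1,\frac14,1,\frac1{16},1,\frac14,1,\dots$. Informally, agents merge first into pairs, then into groups of four, and so on. The matrix $-H$ has nonnegative off-diagonal entries, nonpositive row sums and eigenvalues $-w_i$. Hence $\|e^{-sH}\|\le1$ and $e^{-sH}\to0$.

**Lemma 4.** For all $s\ge0$,

$$\|He^{-sH}\|\le\frac{8}{1+s}\,e^{-s/(2D^2)}.$$

*Proof.* Each row involves only the ancestors of one agent. It suffices to treat the last row for a path $1,\dots,k$ with $k\le D$. Let $g_j(s)$ be the sum of the entries of that row in columns $j,\dots,k$, and let $g_{k+1}=0$. The row has absolute sum $\sum_{j=1}^k|g_j-g_{j+1}|$, and

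$$\dot g_j=w_j(g_{j+1}-g_j),\qquad g_k(0)=w_k,\qquad g_j(0)=0\quad(j<k).\tag{11}$$

The sequence $(g_1,\dots,g_{k+1})$ is initially nonnegative and unimodal. An Euler step of size $\epsilon<1$ for (11) samples its piecewise linear interpolant at the increasing points $j+\epsilon w_j$, $j\le k$, and $k+1$. This preserves both properties, and they pass to the limit $\epsilon\to0$. The absolute row sum is therefore at most $2\max_jg_j(s)$.

By (11), $g_j$ is the convolution of the functions $w_le^{-w_ls}$ for $j\le l\le k$. Let $\nu$ be the largest value of $\nu(l)$ on this interval, and put $\tau=4^\nu\le D^2$. The interval lies strictly between two consecutive multiples of $2^{\nu+1}$. So it contains exactly one $l$ with $\nu(l)=\nu$, and at most $2^b$ integers with $\nu(l)=\nu-b$.

Multiply every factor of the convolution by $e^{s/\tau}$. The slowest factor becomes the constant $1/\tau$. A factor with $\nu(l)=\nu-b$ then has integral $(1-4^{-b})^{-1}$. Therefore

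$$g_j(s)\le\frac{e^{-s/\tau}}{\tau}\prod_{b\ge1}(1-4^{-b})^{-2^b}\le\Big(\frac43\Big)^4\,\frac{e^{-s/\tau}}{\tau},$$

where we used $-\ln(1-a)\le4a\ln\frac43$ for $0\le a\le\frac14$. Finally,

$$\frac{1+s}{\tau}\,e^{-s/(2\tau)}\le\Big(1+\frac s\tau\Big)e^{-s/(2\tau)}\le2e^{-1/2},$$

and $2\cdot(4/3)^4\cdot2e^{-1/2}<8$. ∎

The generator is chosen to spread this bound evenly over $[0,T)$. Put

$$\psi(s)=\frac{e^{-s/(4D^2)}}{1+s},\qquad\Lambda=\int_0^\infty\psi,\qquad\int_0^{\sigma(t)}\psi=\frac{\Lambda t}{T},\qquad h=\dot\sigma=\frac{\Lambda}{T\psi(\sigma)}.\tag{12}$$

Integration by parts shows that $\Lambda$ is the mean of $\ln(1+s)$ under the exponential distribution with mean $4D^2$. By Jensen's inequality, $\Lambda\le\ln(1+4D^2)$.

**Theorem 3.** Under Assumption 1, let $\dot z=-h(t)Hz+d(t)$, where $d$ is measurable and $\|d(t)\|\le W$. From every initial state, $z(t)\to0$ as $t\to T$, and

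$$\|h(t)Hz(t)\|\le8\Lambda\Big(\frac{\|z(0)\|}{T}+2W\Big),\qquad0\le t<T.\tag{13}$$

In particular, $U^*(\mathcal G,\kappa)\le8\ln(1+4D^2)$ for every $\kappa\le\infty$.

*Proof.* Write $\sigma=\sigma(t)$. Variation of constants gives

$$z(t)=e^{-\sigma H}z(0)+\int_0^te^{-(\sigma-\sigma(t'))H}d(t')\,dt'.$$

Since $\sigma\to\infty$ as $t\to T$, dominated convergence gives $z(t)\to0$.

Now apply $h(t)H$. By Lemma 4, the first term contributes at most $8\Lambda\|z(0)\|/T$. In the second term substitute $s=\sigma(t')$, so that $h(t)\,dt'=\psi(s)\,ds/\psi(\sigma)$. Its contribution is at most

$$8W\int_0^\sigma\frac{(1+\sigma)\,e^{-(\sigma-s)/(4D^2)}}{(1+s)(1+\sigma-s)}\,ds\le8W\int_0^\sigma\Big(\frac1{1+s}+\frac1{1+\sigma-s}\Big)e^{-(\sigma-s)/(4D^2)}ds.$$

The second summand integrates to at most $\Lambda$. So does the first, because $\int_0^\sigma f(s)g(\sigma-s)\,ds\le\int_0^\sigma f(s)g(s)\,ds$ for decreasing $f$ and $g$. This proves (13). ∎

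Theorems 1–3 prove (1) and the limit $1+\ln\kappa$ whenever $\underline D=D$. On an arbitrary leader-rooted digraph, (1) holds with $\underline D$ in place of $D$ on the left.

Theorem 3 also yields an observer for the agents of [1]. Let

$$z_i^\alpha=\alpha_i-(x_i-x_0),\qquad z_i^\beta=\beta_i-(v_i-v_0),\qquad\alpha_0=\beta_0=0.$$

Agent $i$ can compute $(Hz^\alpha)_i$ and $(Hz^\beta)_i$ from relative measurements and the estimates of its parent. The observer is

$$\begin{aligned}
\dot\alpha_i&=\beta_i-h(t)(Hz^\alpha)_i,&\dot\beta_i&=u_i-h(t)(Hz^\beta)_i,&&t<T,\\
\dot\alpha_i&=\beta_i,&\dot\beta_i&\in u_i-W\operatorname{sgn}\big((Hz^\beta)_i\big),&&t\ge T.
\end{aligned}\tag{14}$$

**Corollary 1.** Under Assumption 1, let $|u_0-d_i|\le W$ for all followers. From every initial state, observer (14) has $z^\alpha=z^\beta=0$ for all $t\ge T$. On $[0,T)$, its velocity and position corrections are bounded, respectively, by

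$$8\Lambda\Big(\frac{\|z^\beta(0)\|}{T}+2W\Big)\qquad\text{and}\qquad8\Lambda\Big(\frac{\|z^\alpha(0)\|}{T}+2\|z^\beta(0)\|+2WT\Big).$$

*Proof.* Apply Theorem 3 to $z^\beta$. Apply it again to $z^\alpha$, whose disturbance $z^\beta$ has norm at most $\|z^\beta(0)\|+WT$. Both errors vanish at $T$. For $t\ge T$, if $z^\beta_{p(i)}\equiv0$, then $\frac{d}{dt}|z_i^\beta|\le-W+W=0$ almost everywhere on $\{z_i^\beta\ne0\}$. Induction on $\ell_i$ gives $z^\beta\equiv0$, and hence $z^\alpha\equiv0$. ∎

**Remark 3.** Each follower must know its parent, its own depth and $D$. The gain $h$ is unbounded near $T$, which exact convergence under linear feedback requires [10]. In the two-phase controller of [1], the bounds of this paper concern the observer corrections. The later sliding-mode input uses the observer as memory and is not restricted by Theorem 1.

### D. Fixed-Time Averaging Under Undirected Communication

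The weights (10) do not conserve the average, so a different construction is needed.

A *schedule* is a piecewise continuous family of weighted Laplacians $L(s)$, $0\le s\le s_1$, supported on the edges of $\mathcal G$. Its transition matrix satisfies $\dot\Phi=-L\Phi$, $\Phi(0)=I$. For tracking, the matrices act on the followers and $J=0$. For averaging, the weights are symmetric and $J=\frac1n\mathbf 1\mathbf 1^T$. In both cases $LJ=JL=0$.

For matrices $A$ and $B$, write $A\xrightarrow{c}B$ if for every $\epsilon>0$ some schedule satisfies

$$\|\Phi(s_1)A-B\|\le\epsilon,\qquad\int_0^{s_1}\|\dot\Phi A\|\,ds\le c+\epsilon.$$

The integral is called the *length*.

**Lemma 5.** The following statements hold for schedules with real weights, and also when all weights are required to be nonnegative.

(i) If $A\xrightarrow{c}B$ and $B\xrightarrow{c'}B'$, then $A\xrightarrow{c+c'}B'$.

(ii) If $I\xrightarrow{c}J$, then for every $\eta>0$ some linear protocol has peak factor $c+\eta$ for $\kappa=\infty$.

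*Proof.* (i) Choose the second schedule first. Its endpoint and length depend continuously on the starting matrix. Then choose the first schedule to end sufficiently close to $B$.

(ii) Take a schedule with tolerance $\epsilon<1$, and write $\Phi(s_1)=J+E$. Then $JE=EJ=0$ and $\|E\|\le\epsilon$. Repeat the schedule periodically. For $k\ge1$ and $0\le s\le s_1$,

$$\Phi(ks_1+s)=J+\Phi(s)E^k.$$

Hence $\Phi\to J$, and the total length is at most $(c+\epsilon)/(1-\epsilon)$.

Put $g(s)=\|\dot\Phi(s)\|+\epsilon e^{-s}$ and $G=\int_0^\infty g$. Define $\sigma$ by $\int_0^{\sigma(t)}g=Gt/T$. The protocol $\dot z=-\dot\sigma L(\sigma)z$ converges at $T$ and satisfies $\|\dot z\|\le G\|z(0)\|/T$. For small $\epsilon$, one has $G\le c+\eta$. ∎

**Theorem 4.** Under Assumption 2, for every $\eta>0$, a linear protocol with nonnegative symmetric time-varying weights has peak factor $4(1+\log_2D)+\eta$ for $\kappa=\infty$. Consequently, $U^*(\mathcal G,\kappa)=\Theta(1+\log D)$ whenever $\kappa\ge D$.

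*Proof.* Take a rooted spanning tree of depth at most $D$, and regard its nodes as blocks. In one round, merge every block of odd depth with its parent. The new blocks are connected and form a tree of at most half the depth. After at most $1+\log_2D$ rounds, one block remains.

Let $\Pi$ and $\Pi'$ be the matrices that average over the blocks before and after a round. By Lemma 5, it suffices to prove $\Pi\xrightarrow{4}\Pi'$.

*Reduced system.* A new block consists of a central block of size $m_0$ and outer blocks of sizes $m_1,\dots,m_b$. If $b=0$, nothing needs to be done. Otherwise, give weight $m_k$ to one edge joining outer block $k$ to the center. Suppose for now that each old block is held at a common value $\zeta_k$. Then

$$\dot\zeta_k=\zeta_0-\zeta_k\quad(k\ge1),\qquad m_0\dot\zeta_0=\sum_{k\ge1}m_k(\zeta_k-\zeta_0).$$

Let $\bar\zeta$ be the size-weighted mean of all these blocks, which is constant. Let $\hat\zeta$ be the size-weighted mean of the outer blocks, and let $\varrho=(m_0+\dots+m_b)/m_0$. The differences $\zeta_0-\bar\zeta$ and $\hat\zeta-\bar\zeta$ decay as $e^{-\varrho s}$. The differences $\zeta_k-\hat\zeta$, $k\ge1$, decay as $e^{-s}$. For initial values in $[-1,1]$, every speed is thus at most $2(\varrho e^{-\varrho s}+e^{-s})$.

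Give each new block its own smooth time scale $s=s(\tau)$, defined by

$$e^{-\varrho s}+e^{-s}=2e^{-\tau}.$$

In the common time $\tau$, all speeds and all distances to the new block averages are at most $4e^{-\tau}$. Let $L_1(\tau)$ be the Laplacian of the rescaled connecting edges. We have shown that the solution of

$$\dot{\bar Z}=-\Pi L_1\Pi\bar Z,\qquad\bar Z(0)=\Pi,$$

tends to $\Pi'$ and has length at most 4.

*Realization with finite weights.* Let $L_0$ be the unit-weight Laplacian of the edges inside the old blocks. Fix $s_1$ and use the schedule $ML_0+L_1(\tau)$. Constants below do not depend on $M$.

Put $Z=\Phi\Pi$ and $Y=(I-\Pi)Z$. Then $\|Z\|\le1$, $Y(0)=0$, and

$$\dot Y=-ML_0Y+\Gamma,\qquad\Gamma=-(I-\Pi)L_1Z.$$

The old blocks are connected, so $\|e^{-\tau L_0}(I-\Pi)\|\le Ce^{-\gamma\tau}$ for some $C,\gamma>0$. Hence $Y=O(1/M)$. It follows that $\dot Z=-ML_0Y-L_1Z$ and $\dot\Gamma$ are bounded. Therefore

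$$\dot Y(\tau)=e^{-M\tau L_0}\Gamma(0)+\int_0^\tau e^{-M(\tau-\tau')L_0}\dot\Gamma(\tau')\,d\tau'=O(e^{-\gamma M\tau}+1/M),$$

and $\int_0^{s_1}\|\dot Y\|=O(1/M)$.

Also $\Pi\dot Z=-\Pi L_1\Pi Z+O(1/M)$. By Gronwall's inequality, $\Pi Z$ and its derivative converge uniformly to $\bar Z$ and its derivative as $M\to\infty$. Taking first $s_1$ and then $M$ large proves $\Pi\xrightarrow{4}\Pi'$.

The matching lower bound is Theorem 1(i). ∎

**Remark 4.** Theorem 4 bounds the correction caused by the initial disagreement. It does not bound the additional correction needed to reject unequal reference accelerations.

### E. Time-Invariant and Non-Monotone Protocols

The next theorem measures the advantage of a generator over the conventional two-power laws.

**Theorem 5.** Under Assumption 1, consider protocol (5) with $g_i=0$ and with each $f_i$ continuous and independent of $t$. If it has peak factor $U$, then

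$$U\ge\max\{1+\ln\kappa,\ \min\{D,\kappa\}\}.$$

In particular, no finite peak factor exists for $\kappa=\infty$.

*Proof.* It suffices to treat finite $R_1$. Solutions are continuously differentiable, so the initial state $Re_i$ gives

$$f_i(-R\mathbf 1)\ge-UR/T,\qquad R_0\le R\le R_1.\tag{15}$$

Start all followers at $R_1$. By (6), $0\le z_j\le R_1$. Monotonicity of $f_i$ and (15) give $\dot z_i\ge-(U/T)\max\{z_i,R_0\}$. Convergence by time $T$ requires

$$U\ge\int_0^{R_1}\frac{ds}{\max\{s,R_0\}}=1+\ln\kappa.$$

Next, put $b_j=\min\{R_1,R_0\ell_j\}$ and $\mu=\max_{j\in\mathcal V}(b_j-z_j)$, so that $\mu(0)=0$. If a positive maximum is attained at $i$, then $i$ is a follower. For $j\in\mathcal N_i$ one has $\ell_j\ge\ell_i-1$, so $z_j-z_i\ge b_j-b_i\ge-R_0$. By (15), $\dot\mu\le UR_0/T$ almost everywhere on $\{\mu>0\}$. Since $\mu\to R_0\min\{D,\kappa\}$ as $t\to T$, it follows that $U\ge\min\{D,\kappa\}$. ∎

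A generator is nondecreasing, so its gain is nonnegative. If gains may be negative, the logarithmic lower bound fails.

**Theorem 6.** Under Assumption 1, for every $\eta>0$ there are real gains $\chi_i(t)$, locally bounded on $[0,T)$, such that $\dot z_i=\chi_i(t)(z_{p(i)}-z_i)$ has peak factor $4+\eta$ for $\kappa=\infty$.

*Proof.* Let the gains depend only on the depth. It then suffices to treat a directed path. By appending a follower if necessary, assume that the number of followers is even.

A *move with ratio* $\vartheta\ge0$ sends $z_i$ to $z_{i-1}+\vartheta(z_i-z_{i-1})$ while agent $i-1$ rests. The gain $(1-\vartheta)/(1+s(\vartheta-1))$, $0\le s\le1$, performs it at constant speed. For $\vartheta=0$, stop just before $s=1$. Nonadjacent agents can move simultaneously. The length is then the largest displacement over initial states of norm at most one.

Pair $k$ consists of agents $2k-1$ and $2k$. Put $\zeta_k=z_{2k-1}(0)$. For small $\epsilon>0$, let $\gamma=(1-\epsilon)^2/(1-2\epsilon)>1$.

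*Step 1.* All even agents move with ratio $0$. The length is at most 2, and pair $k$ is now at $(\zeta_k,\zeta_k)$.

*Step 2.* Agent 1 moves with ratio $\gamma$. Suppose inductively that pair $k$ is at $(\gamma\zeta_k,\zeta_k)$ and pair $k+1$ is at $(\zeta_{k+1},\zeta_{k+1})$. Perform three moves in order:

1. Agent $2k+1$ moves with ratio $1-\epsilon$, to $\epsilon\zeta_k+(1-\epsilon)\zeta_{k+1}$.
2. Agent $2k$ moves with ratio $(\gamma-1+\epsilon)/(\gamma-1)$, to $(1-\epsilon)\zeta_k$.
3. Agent $2k+1$ moves with ratio $(1-\epsilon)/(1-2\epsilon)$, to $\gamma\zeta_{k+1}$.

Each move has length $O(\epsilon)$. At the end, pair $k$ is at $(\gamma\zeta_k,\gamma_k\zeta_k)$ with $\gamma_k\in\{1-\epsilon,1\}$.

*Step 3.* All agents $2k$ move with ratios $\gamma/(\gamma-\gamma_k)$ and arrive at zero. The length is at most 1.

*Step 4.* All odd agents move with ratio $0$ and arrive at zero. The length is at most $\gamma$.

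The total length is at most $4+O(D\epsilon)$. Lemma 5 completes the proof. ∎

## IV. Numerical Examples

The values below come from the formulas above. No simulation is involved.

**Example 1.** Take a directed path with $n$ followers and $\kappa=1000$. By Theorem 2, every peak factor above $1+\ln1000\approx7.91$ is achievable for all $n$. By Theorem 1(ii), no monotone protocol achieves a fixed factor below this value once $n$ is large. By Theorem 5, every two-power law has peak factor at least 1000 when $n\ge1000$.

**Example 2.** On the same path, let $H_1$ be the follower matrix with unit weights. The directed observer of [1] uses

$$p=H_1^{-T}\mathbf 1,\qquad P=\operatorname{diag}(p),\qquad Q=\tfrac12(PH_1+H_1^TP),$$

and its initial linear gain is at least $p_{\max}/\lambda_{\min}(Q)$. Here $p_{\max}=n$ and $\lambda_{\min}(Q)\le\mathbf 1^TQ\mathbf 1/n=1$. From the error $R\mathbf 1$, the first follower thus has an initial correction of at least $nR$. For $n=10^4$ and $T=1$, this is $10^4R$. Without disturbances, the velocity correction of (14) stays below $159R$ from every initial error of size $R$.

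**Example 3.** On general digraphs, $\underline D$ cannot be replaced by $D$ in Theorem 1. Add to the directed path an edge from follower $n$ to every other follower. Then $D=n$ and $\underline D\le3$.

First let all other followers relax to $z_n$, which gives $I\xrightarrow{2}\mathbf 1e_n^T$. Then use weight 1 on the leader's edge and weight $M>1$ on the other path edges. From the state $c\mathbf 1$, induction on $i$ gives

$$|\dot z_i(s)|\le|c|\,e^{-s}\Big(\frac{M}{M-1}\Big)^{i-1}.$$

Letting $M$ grow gives $\mathbf 1e_n^T\xrightarrow{1}0$. By Lemma 5, $U^*(\mathcal G,\infty)\le3$ for every $n$.

## V. Conclusions

For memoryless monotone tracking on undirected graphs and directed trees, the least peak input has order $(1+\log\min\{D,\kappa\})R/T$. For fixed finite $\kappa$, its limit in deep networks is exactly $(1+\ln\kappa)R/T$. No choice of generator, monotone nonlinearity or nonnegative weights can therefore give a network-independent peak factor for all initial states. A suitably weighted generator attains the optimal order, while continuous time-invariant monotone laws need a factor of at least $\min\{D,\kappa\}$.

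Three quantities are left undetermined: the leading constant for $\kappa=\infty$, the order on individual digraphs with $\underline D$ much smaller than $D$, and the order for averaging when $\kappa$ is much smaller than $D$. Measurement noise has not been considered.

## References

[1] Q. Chen, Y. Zhao, G. Wen, G. Shi, and X. Yu, "Fixed-time cooperative tracking control for double-integrator multi-agent systems: A time-based generator approach," arXiv:2009.01490, 2020.

[2] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[3] Y. Cao, W. Ren, and Z. Meng, "Decentralized finite-time sliding mode estimators and their applications in decentralized finite-time formation tracking," *Syst. Control Lett.*, vol. 59, 2010.

[4] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

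[5] Z. Zuo and L. Tie, "A new class of finite-time nonlinear consensus protocols for multi-agent systems," *Int. J. Control*, vol. 87, 2014.

[6] P. Morasso, V. Sanguineti, and G. Spada, "A computational theory of targeting movements based on force fields and topology representing networks," *Neurocomputing*, vol. 15, 1997.

[7] B. Ning, Q.-L. Han, and Z. Zuo, "Practical fixed-time consensus for integrator-type multi-agent systems: A time base generator approach," *Automatica*, vol. 105, 2019.

[8] Y. Wang, Y. Song, D. J. Hill, and M. Krstic, "Prescribed-time consensus and containment control of networked multiagent systems," *IEEE Trans. Cybern.*, vol. 49, 2019.

[9] Y. Song, H. Ye, and F. L. Lewis, "Prescribed-time control and its latest developments," arXiv:2210.12712, 2022.

[10] O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen, "Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs," arXiv:2610.17484, 2026.

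[11] R. Aldana-López, R. Seeber, H. Haimovich, and D. Gómez-Gutiérrez, "On inherent limitations in robustness and performance for a class of prescribed-time algorithms," *Automatica*, vol. 158, 2023.

[12] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[13] J. M. Hendrickx, R. M. Jungers, A. Olshevsky, and G. Vankeerberghen, "Graph diameter, eigenvalues, and minimum-time consensus," *Automatica*, vol. 50, 2014.

[14] J. A. Colunga, H. M. Becerra, C. R. Vázquez, and D. Gómez-Gutiérrez, "Robust leader-following consensus of high-order multi-agent systems in prescribed time," *IEEE Access*, vol. 8, 2020.

[15] H. L. Smith, *Monotone Dynamical Systems*. American Mathematical Society, 1995.

[16] M. G. Crandall, H. Ishii, and P.-L. Lions, "User's guide to viscosity solutions of second order partial differential equations," *Bull. Amer. Math. Soc.*, vol. 27, 1992.

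[17] J. C. Wyllie, "The complexity of parallel computations," Ph.D. dissertation, Cornell University, 1979.

[18] P. Barooah, P. G. Mehta, and J. P. Hespanha, "Mistuning-based control design to improve closed-loop stability margin of vehicular platoons," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[19] Y. Zhou, D. Chakrabarty, and R. Lukose, "Budget constrained bidding in keyword auctions and online knapsack problems," in *Proc. WINE*, 2008.

[20] B. D. O. Anderson and J. B. Moore, "Time-varying feedback laws for decentralized control," *IEEE Trans. Autom. Control*, vol. 26, 1981.
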